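# Self-Stabilizing Intermittent Connectivity in Finite Time with Heterogeneous Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ robots with different maximum speeds and communication radii that sweep a cycle and exchange data only on contact. Aragues, Dimarogonas, Guallar and Sagues showed that an averaging method approaches a partition of the cycle with a common traversing time $t_\star$. Assuming that this partition is reached exactly, they obtained a revisiting time of $2t_\star$ for balanced initial orientations, and of up to $nt_\star$ otherwise. We give a distributed method that attains the same partition and the revisiting time $2t_\star$ exactly and in finite time, from arbitrary orientations and arbitrarily corrupted memories. The communication zones must initially overlap neither each other nor the origin. The robots need drift-free but unsynchronized clocks, and must be able to follow a slower robot. For all speeds and radii, the worst-case time to reach this partition is optimal up to an absolute factor. When $n$ is odd, one pair of neighbors does not meet. A variant keeps all $n$ pairs meeting, with the least revisiting time among back-and-forth schedules in which each robot meets its two neighbors alternately. We also remove the exactness assumption from the analysis of the averaging method and determine its worst-case convergence rate.

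## I. Introduction

A few robots with short-range radios can keep distant task locations in touch by carrying data between them. In the scenario of Aragues, Dimarogonas, Guallar and Sagues [1], the locations lie on a cycle. Each of $n$ heterogeneous robots sweeps an arc and hands over its data when it meets a neighbor. We ask how often each location is revisited, and how long the team needs to organize itself.

The method of [1] moves the boundaries between arcs by weighted averaging. The arcs converge to a partition that all robots traverse in the same time $t_\star$ [1, Th. 4.1]. If that partition is in place exactly, the mean revisiting time is $nt_\star/n_{bal}$, where $n_{bal}\ge1$ counts the robots that start with the less common orientation [1, Ths. 4.2, 4.3]. The ideal value $2t_\star$ thus requires an even team and a balanced start. Correcting the orientations is left in [1] as future work, and no convergence rate is given for the partition. Asymptotic convergence is also known for beads on a ring [2] and for partitioning a perimeter among cameras [3].

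Other methods converge in finite time. Pasqualetti, Franchi and Bullo [4] synchronize identical robots on a chain whose partition is computed beforehand. The work closest to ours is that of Kingston, Beard and Holt [5], where identical robots on a segment pass on estimates of what lies to their left and right. Acevedo et al. [6] use such coordination variables for heterogeneous teams. The time analysis of [5] for incorrect initial estimates was refuted in [7]. Avigad and van Doorn [8] proved a sharp bound for correct estimates, later mechanized in [9], and asked for a bound independent of $n$ in general. The obstacle is that wrong estimates can steer a robot away from the neighbor that needs its data. As noted in [8], a coordinated start makes the problem easy. A *self-stabilizing* method [10], which must recover from any memory state, cannot rely on such a start.

We propose a different protocol, in which each robot tracks a moving target computed from its estimates. It abandons the target to deliver new data or to look for a neighbor that has missed an appointment. The left and right estimates come from [5], [6]. The plan of first bounding the time until all neighbors have met, and then arguing by one-sided induction along the team, comes from [5], [8]. The motion rules and the invariant that makes this induction work for unequal speeds are, to our knowledge, new.

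Let $\ell$ be the length of the cycle that the communication zones leave uncovered, $V$ the sum of the speeds, and $v_{\min}$ the least speed. Under Assumption 2.1 below, our contributions are:

1. a self-stabilizing method that reaches the partition of [1] and the revisiting time $2t_\star$ within time $10\ell/v_{\min}+2\delta$, where $\delta>0$ is a free parameter, and that leaves one link unused when $n$ is odd;
2. a variant that uses all links and has revisiting time $2\ell/(V-v_{\min})$ for odd $n$;
3. lower bounds that match both revisiting times within the corresponding classes of back-and-forth schedules, and match the first convergence time up to an absolute factor;
4. an analysis of the unmodified averaging method that does not assume an exact partition.

## II. Notation and Problem Description

We represent the cycle by $[0,L]$ with its ends identified. Robot $i\in\{1,\dots,n\}$, $n\ge2$, has position $p_i$, maximum speed $v_i>0$, radius $r_i\ge0$ and *zone* $[p_i-r_i,p_i+r_i]$. We write

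$$\ell=L-2\sum_i r_i>0,\qquad V=\sum_i v_i,\qquad t_\star=\frac{\ell}{V},\qquad \tau=\frac{\ell}{v_{\min}}.$$

**Assumption 2.1.**

- (A1) Initially the zones lie in $[0,L]$ in the order of the indices. They may touch but do not overlap.
- (A2) Robot $i$ knows $L$, $v_i$, $r_i$ and its position. Neighbors communicate only while their zones touch, and they know the side of the contact. Communication is instantaneous, also along a chain of touching robots.
- (A3) Robot $i$ can use any velocity in $[-v_i,v_i]$. It has an adjustable clock that runs at rate one.

The robots know neither $n$ nor their indices. The clock and the intermediate speeds in (A3) are additions to the model of [1]. Intermediate speeds will be needed only during the transient.

For the analysis we remove the radii by setting $q_i=p_i-r_i-2\sum_{j<i}r_j$. We treat the two sides of the origin as fixed *walls*, so that (A1) becomes

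$$0=q_0\le q_1\le\dots\le q_n\le q_{n+1}=\ell. \tag{1}$$

Robot $i$ has a *right contact* when $q_i=q_{i+1}$ and a *left contact* when $q_i=q_{i-1}$. The partition of [1] confines $q_i$ to $[x_{i-1}^\star,x_i^\star]$, where

$$x_i^\star=t_\star\sum_{j\le i}v_j. \tag{2}$$

**Definition 2.1 (Schedules).** In a *back-and-forth schedule*, the cycle is split into $n$ fixed arcs, one per robot. Each zone stays in its arc and touches the two ends alternately. If the arc of robot $i$ has length $v_ie_i+2r_i$, then $e_i\ge0$ is its *traversing time*. As in [1], the *revisiting time* is the time a robot takes to return to a position with the same orientation. The schedule is *closed* if every robot meets its two neighbors on the cycle alternately, forever. In that case $T_j(m)$ denotes the time of the $m$th meeting at boundary $j$, and the *mean revisiting time* is $\liminf_m T_j(m)/m$.

Since $\sum_i v_ie_i=\ell$, some robot has $e_i\ge t_\star$. Hence no back-and-forth schedule improves on $2t_\star$. Our optimality claims for revisiting times concern this class only. Patrols with overlapping regions behave differently [11].

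**Problem 2.1.** Design a distributed method that reaches an optimal back-and-forth schedule exactly and quickly, whatever the initial contents of the memories.

## III. A Self-Stabilizing Method

Robot $i$ stores a *left record* $A_i=(V_i^-,R_i^-,\sigma_i,\theta_i)$ and a *right record* $B_i=(V_i^+,R_i^+)$. The nonnegative numbers $V_i^\pm$ and $R_i^\pm$ estimate the sums of the speeds and of the radii on each side. The bit $\sigma_i$ estimates the parity of $i-1$. The clock reads $t+\theta_i$, so copying $\theta_i$ means copying a clock reading. A record is *correct* if its estimates are true and, for a left record, $\theta_i=\theta_1$.

From its records the robot computes

$$\ell_i=L-2(R_i^-+r_i+R_i^+),\qquad S_i=V_i^-+v_i+V_i^+.$$

If $\ell_i\le0$, it has no target. Otherwise it sets $h_i=\ell_i/S_i$, and its *target* is

$$\hat p_i(t)=r_i+2R_i^-+V_i^-h_i+v_i\operatorname{dist}\big(t+\theta_i,\ (\sigma_i+2\mathbb Z)h_i\big). \tag{3}$$

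The times at which this triangle wave is minimal are the *left appointments* of the robot. The times at which it is maximal are its *right appointments*. We write $g_i=\hat p_i-r_i-2\sum_{j<i}r_j$ for the target in the coordinates (1).

The robot also stores a side $o_i\in\{-1,+1\}$, with $+1$ meaning right, and a mode, which is *tracking* or *searching*. All robots use a fixed parameter $\delta>0$.

**Algorithm 3.1 (Track and Search).** At each time, Steps 1–4 are performed in order.

1. *Copy.* At the left wall, robot 1 sets $V_1^-=R_1^-=\sigma_1=0$. At the right wall, robot $n$ sets $B_n=(0,0)$. Touching robots then set
$$A_{i+1}:=(V_i^-+v_i,\ R_i^-+r_i,\ 1-\sigma_i,\ \theta_i),\qquad B_i:=(V_{i+1}^++v_{i+1},\ R_{i+1}^++r_{i+1}). \tag{4}$$
Left records are copied from left to right, and right records from right to left.
2. *News.* If $A_i$ has just changed, robot $i$ sets $o_i=+1$ and searches. Otherwise, if $B_i$ has just changed, it sets $o_i=-1$ and searches.
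3. *Check.* A tracking robot starts searching if it is on its target at an appointment of side $o_i$. A tracking robot without a target starts searching if its clock reads a multiple of $\delta$.
4. *Contact.* A searching robot with a contact on side $o_i$ returns to tracking. After that, a tracking robot with a contact on exactly one side sets $o_i$ to the other side.

*Motion.* Each robot selects a direction $u_i\in\{-1,0,+1\}$. A searching robot takes $u_i=o_i$. A tracking robot takes the sign of $g_i-q_i$ if it is off its target, the sign of $\dot g_i$ if it is on it, and $0$ if it has no target. It moves as fast as it and the touching robots ahead of it can:

$$\dot q_i=u_i\min\{v_j:\ 1\le j\le n,\ q_j=q_i,\ u_i(j-i)\ge0\}. \tag{5}$$

Throughout, derivatives are right derivatives, and the state at time $t$ is the state after Step 4.

For odd $n$, the correct targets of robots $n$ and 1 reach the origin at different times. The next variant makes them meet by parking one slowest robot as a fixed relay.

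**Algorithm 3.2 (Closed Variant).** Add to $A_i$ an estimate $m_i^-\in(0,\infty]$ of the least speed on the left. Add to $B_i$ the corresponding estimate $m_i^+$, and a bit $\sigma_i^+$ for the parity of $n-i$. The walls set $m_1^-=m_n^+=\infty$ and $\sigma_n^+=0$. The rule (4) is extended by

$$m_{i+1}^-:=\min\{m_i^-,v_i\},\qquad m_i^+:=\min\{m_{i+1}^+,v_{i+1}\},\qquad \sigma_i^+:=1-\sigma_{i+1}^+.$$

If $\sigma_i+1+\sigma_i^+$ is even, the target is defined as before. If it is odd, put

$$m_i=\min\{m_i^-,v_i,m_i^+\},\qquad \alpha_i=\mathbf 1[m_i^-=m_i],\qquad \beta_i=\mathbf 1[v_i=m_i<m_i^-].$$

The robot then has a target exactly when $\ell_i>0$ and $S_i\ge3m_i$. In that case $h_i=\ell_i/(S_i-m_i)$ and

$$\hat p_i(t)=r_i+2R_i^-+(V_i^--\alpha_im_i)h_i+(1-\beta_i)v_i\operatorname{dist}\big(t+\theta_i,\ (\sigma_i-\alpha_i+2\mathbb Z)h_i\big). \tag{6}$$

The left appointments are the zeros of the distance in (6), and the right appointments come $(1-\beta_i)h_i$ later. A robot with a target and $\beta_i=1$ is *parked*. All other rules are those of Algorithm 3.1.

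In both algorithms, a memory or a message consists of a constant number of real values.

## IV. Main Results

In Theorems 4.1 and 4.2, the initial records, clock readings, sides and modes are arbitrary. The proofs rest on the results of Sections V–VII.

**Theorem 4.1 (Exact Convergence in Finite Time).** Let the robots run Algorithm 3.1 under Assumption 2.1. Then, for all $i$ and all $t\ge10\tau+2\delta$,

$$q_i(t)=x_{i-1}^\star+v_i\operatorname{dist}\big(t+\theta_1,\ (i-1+2\mathbb Z)t_\star\big). \tag{7}$$

From that time on, the robots sweep the partition (2) with revisiting time exactly $2t_\star$. For each $i<n$, robots $i$ and $i+1$ meet every $2t_\star$. If $n$ is even, so do robots $n$ and 1.

*Proof.* See Appendix E.

**Theorem 4.2 (Performance with All Links).** Let the robots run Algorithm 3.2 under Assumption 2.1. From time $10L/v_{\min}+2\delta$ on, they follow a closed schedule. If $n$ is even, it is (7). If $n$ is odd, one slowest robot stands still, and each of the $n$ pairs of neighbors meets with period

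$$t_{\mathrm{rev}}=\frac{2\ell}{V-v_{\min}}, \tag{8}$$

which is also the revisiting time of every moving robot.

*Proof.* See Appendix E.

For odd $n$ we have

$$2t_\star<\frac{2\ell}{V-v_{\min}}\le\frac{2n}{n-1}\,t_\star\le\frac{n}{n_{bal}}\,t_\star,$$

and the middle inequality is strict unless all speeds are equal. For example, take speeds $1,5,5$ and $\ell=110$. The revisiting time is $30$ in [1], $22$ with Algorithm 3.2, and $20$ with Algorithm 3.1.

**Theorem 4.3 (Lower Bounds).** Fix any speeds and radii with $\ell>0$.

(i) There is an initial placement satisfying (A1) from which no method that respects the speed limits brings every robot into its region (2) before time $(\tau-t_\star)/2\ge\tau/4$.

(ii) If $n$ is odd, every closed back-and-forth schedule has mean revisiting time at least (8).

*Proof.* See Appendix E.

**Remark 4.1.** Suppose that speeds or radii change, or that robots join or leave. If (A1) holds after the last change, Theorems 4.1 and 4.2 apply from that moment. No reset is needed.

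Our last theorem concerns the *averaging method* of [1], from a time at which all its boundaries $0=z_0\le\dots\le z_n=\ell$ have been initialized. Robot $i$ travels at full speed to $z_i$ if its orientation is positive, and to $z_{i-1}$ otherwise. There it waits for its neighbor. Robots $n$ and 1 are neighbors at the origin. At a meeting both robots reverse, and a boundary with $0<j<n$ is updated by

$$z_j:=\frac{v_{j+1}z_{j-1}+v_jz_{j+1}}{v_j+v_{j+1}}. \tag{9}$$

Let $J$ be the $(n-1)\times(n-1)$ matrix whose only nonzero entries are

$$J_{j,j-1}=\frac{v_{j+1}}{v_j+v_{j+1}},\qquad J_{j,j+1}=\frac{v_j}{v_j+v_{j+1}},$$

and let $\lambda$ be its spectral radius. We keep the notation $T_j(m)$ for meeting times.

**Theorem 4.4 (Averaging without an Exact Partition).** Let $n\ge3$ robots run the averaging method with $k=n_{bal}\ge1$.

(i) We have $0<\lambda<1$. For $0<j<n$, the error $|z_j-x_j^\star|$ after the $m$th meeting at boundary $j$ is $O(\lambda^{2m})$. It is $\Theta(\lambda^{2m})$ if the initial errors $z_j-x_j^\star$, $0<j<n$, are nonzero and of one sign.

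(ii) At each boundary, the gaps $T_j(m+1)-T_j(m)$ approach a $k$-periodic sequence with mean $nt_\star/k$ and with terms in $[2t_\star,(n-2k+2)t_\star]$. The upper end is attained from some initial states.

(iii) If $k=n/2$, there is a constant $c$ such that the meeting times at each boundary $j$ approach $c+(j+2\mathbb Z)t_\star$.

*Proof.* See Appendix E.

**Remark 4.2.** For equal speeds, $\lambda=\cos(\pi/n)$ and $\tau=nt_\star$. With errors of one sign, the averaging method never reaches (2). In the long run, each reduction of its error by a factor $e$ takes time

$$\frac{\tau}{2k\,|\ln\cos(\pi/n)|}\ge\Big(\frac{2}{\pi^2}-o(1)\Big)n\tau\qquad(n\to\infty).$$

Algorithm 3.1 removes the whole error in time $10\tau+2\delta$.

## V. Convergence to Correct Records

This section and the next apply to both algorithms. We begin with the properties of the targets that the analysis uses. Minima and maxima of $g_i$ are taken over time, with the current records fixed.

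**Lemma 5.1 (Targets).**

(i) A target is minimal at left appointments and maximal at right appointments. If the robot is not parked, the target moves between these extremes at speed $v_i$. If it is parked, the target is constant and the appointments of each side recur every $2h_i\le L/v_i$.

(ii) If robots $i$ and $i+1$ touch, then either neither has a target, or both do and $\max g_i=\min g_{i+1}$. If robot 1 has a target and touches its wall, then $\min g_1=0$. If robot $n$ has a target and touches its wall, then $\max g_n=\ell$.

(iii) With correct records, every robot has a target. The range of $g_i$ is $[x_{i-1},x_i]$ for certain $0=x_0\le\dots\le x_n=\ell$. For $i<n$, the right appointments of robot $i$ are the left appointments of robot $i+1$.

*Proof.* See Appendix A.

As a consequence, robots never push against each other or against a wall, even when their records are wrong.

**Lemma 5.2 (No Blocking).** If $u_i=+1$ and $q_i=q_{i+1}$, then $i<n$ and $u_{i+1}=+1$. If $u_i=-1$ and $q_i=q_{i-1}$, then $i>1$ and $u_{i-1}=-1$.

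*Proof.* See Appendix A.

**Lemma 5.3 (Executions).** Every initial state satisfying (1) determines an execution for all $t\ge0$, and (1) is preserved. The positions are piecewise linear, with finitely many pieces in bounded time.

*Proof.* See Appendix A.

Set $t_0=6\tau+2\delta$ for Algorithm 3.1 and $t_0=6L/v_{\min}+2\delta$ for Algorithm 3.2. In both cases set $t_1=t_0+\tau$.

**Lemma 5.4 (First Contacts).** Every robot has a right contact and a left contact during $[0,t_0]$.

*Proof.* See Appendix B.

After these contacts, any disagreement between neighbors is being carried toward its destination by a searching robot. This gives the next result.

**Proposition 5.1 (Correct Records).** At every time $t\ge t_1$, all records are correct. Moreover, if robot $i$ is searching to the right then $q_i\ge x_i$, and if it is searching to the left then $q_i\le x_{i-1}$.

*Proof.* See Appendix B.

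## VI. Convergence to the Targets

Correct records do not end the disturbances. A slow robot may enter the region of a fast one and make it late. The next lemma shows that the late robot stays in contact with the neighbor that delays it. That neighbor therefore has no reason to search for it.

**Definition 6.1 (Settled Robot).** Robot $i$ is *right-settled from* $s\ge t_1$ if $q_i(s)\le g_i(s)$ and it is not searching to the right at any time $t\ge s$.

**Lemma 6.1 (Late Robots Keep Contact).** If robot $i$ is right-settled from $s$, then for all $t\ge s$,

$$q_i\le x_i\qquad\text{and}\qquad q_i\le\max\{g_i,q_{i-1}\}. \tag{10}$$

*Proof.* See Appendix C.

The robots then become right-settled in the order $n,n-1,\dots,1$. Each step takes time proportional to the lengths of two adjacent regions, so no factor $n$ appears in the total.

**Proposition 6.1 (Capture of the Targets).** For all $i$ and all $t\ge t_1+3\tau$, we have $q_i(t)=g_i(t)$.

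*Proof.* See Appendix C.

## VII. Performance of the Averaging Method

We work under the hypotheses of Theorem 4.4. By reflection, we may assume that exactly $k\le n/2$ robots start with negative orientation. Both orientations are always present, so some neighbors face each other and meetings never cease. The meeting counts at adjacent boundaries differ by at most one. Hence every boundary has infinitely many meetings.

Extend the indices of robots and boundaries $n$-periodically to $\mathbb Z$. Put $N_0=0$, and let $N_j-N_{j-1}$ be $1$ if robot $j$ starts with negative orientation and $0$ otherwise. Give the $m$th meeting at boundary $j$ the label $(j,\mu)$, where $\mu=m+N_j$, and denote its time by $T(j,\mu)$. The labels $(j,\mu)$ and $(j+n,\mu+k)$ name the same meeting.

In these labels, (9) becomes a Gauss–Seidel iteration, and the exponent in the next result is the classical one of Young [12]. The meeting times obey a perturbed max-plus recursion of the kind studied in [13].

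**Proposition 7.1 (Boundary Errors).** For $0<j<n$, let $\eta_j(\mu)$ be the value of $z_j-x_j^\star$ after meeting $(j,\mu)$, and let $\eta_j(N_j)$ be its initial value. Then $0<\lambda<1$, and $J\xi=\lambda\xi$ for a positive vector $\xi$. Every ratio $\eta_j(\mu)/(\lambda^{2\mu-j}\xi_j)$ lies between the least and the greatest of the $n-1$ initial ratios.

*Proof.* See Appendix D.

**Proposition 7.2 (Meeting Times).** There are numbers $w_\mu$, $\mu\in\mathbb Z$, with $w_\mu-w_{\mu-1}\ge2t_\star$ and $w_{\mu+k}=w_\mu+nt_\star$, such that for each fixed $j$,

$$T(j,\mu)=w_\mu-jt_\star+o(1)\qquad(\mu\to\infty).$$

*Proof.* See Appendix D.

## VIII. Conclusions

Under Assumption 2.1, a heterogeneous team can reach an optimal back-and-forth schedule exactly, from any memory state, in time of the optimal order $\ell/v_{\min}$. Initial orientations have no effect on the final performance. An odd team loses performance only if its schedule must be closed, and the unavoidable loss is exactly the speed of its slowest member. The best constant in the convergence time remains open. We have not treated clock drift, communication delays or bounded acceleration.

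## Appendix A: Proofs of Lemmas 5.1, 5.2 and 5.3

*Proof of Lemma 5.1.* Part (i) follows from (3) and (6). For a parked robot, $m_i=v_i$ and $S_i-m_i\ge2v_i$, so $2h_i\le L/v_i$.

For (ii) and (iii), regard (3) as the case $\alpha_i=\beta_i=0$ of (6). The records of robots $i$ and $i+1$ satisfy the copy relations when the robots touch, and also when the records are correct. The two robots then have the same clock, the same $\ell_i$ and the same $S_i$. In Algorithm 3.2 they also compute the same parity and the same $m_i$. So either neither has a target, or both have one with the same $h_i$.

In the second case, $\alpha_{i+1}=\alpha_i+\beta_i$ and $\beta_iv_i=\beta_im_i$. Therefore

$$\max\hat p_i+r_i=2R_{i+1}^-+(V_{i+1}^--\alpha_{i+1}m_i)h_i=\min\hat p_{i+1}-r_{i+1},$$

which means $\max g_i=\min g_{i+1}$. The appointments agree because

$$\sigma_i-\alpha_i+1-\beta_i\equiv\sigma_{i+1}-\alpha_{i+1}\pmod 2.$$

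If $A_1$ is correct, then $V_1^-=R_1^-=\alpha_1=0$, so $\min g_1=0$. If $B_n$ is correct, then $(V_n^-+v_n-(\alpha_n+\beta_n)m_n)h_n=\ell_n$ for either parity, so $\max g_n=\ell$. A wall contact makes the corresponding record correct.

Finally, correct records give $\ell_i=\ell>0$. For odd $n$ they also give $S_i=V\ge3v_{\min}=3m_i$. Hence all targets exist. ∎

*Proof of Lemma 5.2.* Suppose that $u_i=+1$ and $q_i=q_{i+1}$. By Step 4, robot $i$ is not searching to the right. So it is tracking, and it is either to the left of its target or on an increasing target. In both cases $q_i<\max g_i$.

Lemma 5.1(ii) now excludes $i=n$ and gives $q_{i+1}<\min g_{i+1}$. By Step 4, robot $i+1$ is not searching to the left. Whether it tracks or searches to the right, $u_{i+1}=+1$. The second statement is symmetric. ∎

*Proof of Lemma 5.3.* By Lemma 5.2 and (5), $q_i=q_{i+1}$ implies $\dot q_i\le\dot q_{i+1}$. Hence (1) is preserved.

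Call an *event* a new contact, an arrival at a target, an appointment, or a clock reading in $\delta\mathbb Z$. From any state, the velocities (5) remain valid until the next event, for three reasons. Persisting contacts change no record. A robot on its target follows it or falls behind it, and so keeps its direction. Each moving robot stays with the robot that attains the minimum in (5). The last rule of Step 4 may act just after a two-sided contact becomes one-sided, but it changes no direction $u_i$.

It remains to show that events do not accumulate. The record $A_1$ changes at most once, and $A_{i+1}$ changes at most once more often than $A_i$. The right records behave symmetrically. A bounded time interval therefore splits into finitely many intervals with no record change, appointment or clock reading in $\delta\mathbb Z$ in their interiors.

Within such an interval no search starts, and each target is affine with slope $0$ or $\pm v_i$. So $u_i$ changes at most twice, once when a search ends and once on arrival at the target. We may thus assume that all directions are constant.

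By Lemma 5.2, a new contact then joins two robots that move in the same direction. We argue by induction from the front robot backwards. If the robot ahead has nonincreasing speed, then a robot that catches up with it never loses it, and its own speed is nonincreasing too. Hence each robot catches up at most once. ∎

## Appendix B: Proofs of Lemma 5.4 and Proposition 5.1

We use two consequences of the rules. First, a moving robot has speed at least $v_{\min}$, and it has speed $v_i$ if it has no contact ahead. Second, a search ends or changes side only at a contact on its own side, because $A_i$ changes only at left contacts and $B_i$ only at right contacts.

The priority in Step 2 matters only for a robot with contacts on both sides. It therefore does not affect the mirror images of the arguments below.

*Proof of Lemma 5.4.* Suppose that robot $i$ has no right contact during $[0,T]$. We show that $T<t_0$.

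On $[0,T]$ the record $B_i$ is constant, the value $o_i=+1$ is permanent once taken, and a right search never ends. A change of $A_i$ starts a right search. So the robot passes through at most three stages, in this order:

- (a) $o_i=-1$;
- (b) $o_i=+1$ and tracking;
- (c) searching to the right.

Its records are constant during (a) and (b). During (a) it has no contact at all, because a left contact sets $o_i=+1$.

Call a *run* a period of motion in one direction. A run stays in $[0,\ell)$, so it lasts less than $\tau$. We list the longest possible sequences of runs and pauses. Skipping a stage or ending it early does not increase their number.

*The robot has a target and is not parked.* In (a), it makes one run to the target, follows the target to a left appointment, and then searches to the left. The search continues the last leftward motion, so (a) has at most three runs.

In (b), if $q_i<g_i$, the robot first runs right until $q_i=g_i$. After that $q_i\ge g_i$, since nothing slows it when it moves right. It moves left as long as $q_i>g_i$ or the target is decreasing. Once neither holds, it is on an increasing target. It follows the target to the right appointment, where (c) begins and continues the same run. Thus (b) and (c) together have at most three runs, and $T<6\tau$.

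*The robot has no target.* It makes at most a pause, a left search, another pause and a right search. Each pause lasts at most $\delta$, so $T<2\tau+2\delta$.

*The robot is parked.* This occurs only in Algorithm 3.2. For each side, the robot makes at most a run to the target, a pause of at most $L/v_i$, and a search. Hence $T<4\tau+2L/v_{\min}\le6L/v_{\min}$.

In every case $T<t_0$. Left contacts are symmetric. ∎

*Proof of Proposition 5.1.* By Lemma 5.4, at each $t\ge t_0$ every robot has a last time of right contact, possibly $t$ itself. Call robot $i$ a *courier* at time $t$ if $A_i$ has changed strictly after that contact. A courier has no right contact and is searching to the right, so it moves at speed $v_i$. If robot $i<n$ is not a courier, then $A_{i+1}$ is still the copy of the current $A_i$.

By Lemma 5.4, $A_1$ is correct from $t_0$ on. So if none of the robots $1,\dots,j-1$ is a courier, then $A_1,\dots,A_j$ are correct. By induction on the index, these records never change again. It follows that the least index $f(t)$ of a courier is nondecreasing. It also follows that once there is no courier, there is never one again.

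While couriers exist, $q_{f(t)}(t)$ grows at rate at least $v_{\min}$. By (1), it can only jump upwards when $f$ increases. A courier at $t_1=t_0+\tau$ would therefore have $q_f=\ell$, which is a right contact and so a contradiction. Hence there are no couriers from $t_1$ on, and all left records are correct. The right records are treated symmetrically.

Now let robot $i$ be searching to the right at $t\ge t_1$, and let $t'<t$ be its last right contact. It was not searching to the right at $t'$. During $(t',t]$ the record $B_i$ has not changed. Neither has $A_i$, because the robot is not a courier. The search was therefore started by Step 3, with the records held at time $t$, which are correct. So it started at $q_i=x_i$, and $q_i(t)\ge x_i$. Left searches are symmetric. ∎

## Appendix C: Proofs of Lemma 6.1 and Proposition 6.1

*Proof of Lemma 6.1.* Both inequalities hold whenever $q_i\le g_i$. Let $(a,b)\subseteq(s,\infty)$ be a maximal interval on which $q_i>g_i$. Then $q_i(a)=g_i(a)\le x_i$. On $(a,b)$ the robot is tracking or searching to the left, so $u_i=-1$. This gives $q_i\le x_i$.

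We show that $q_i=q_{i-1}$ on $(a,b)$. Both $q_i$ and $g_i$ are affine just after $a$. Hence $\dot q_i(t')>\dot g_i(t')\ge-v_i$ for every $t'>a$ close enough to $a$. By (5), there is $j<i$ with $q_j(t')=q_i(t')$ and

$$v_j=\min\{v_j,v_{j+1},\dots,v_i\}. \tag{11}$$

At any time in $[t',b)$ at which $q_j=q_i$, Lemma 5.2 gives $u_j=-1$. Then (5) and (11) give $\dot q_j=\dot q_i$. The positions are piecewise linear, so $q_j=q_i$ throughout $[t',b)$. By (1), also $q_{i-1}=q_i$ there. Letting $t'$ tend to $a$ completes the proof. ∎

*Proof of Proposition 6.1.* Put $x_{n+1}=\ell$, $d_i=x_i-x_{i-1}$ and $s_{n+1}=t_1$. We show by downward induction that robot $i$ is right-settled from a time $s_i$ with

$$s_{i+1}\le s_i\le s_{i+1}+\frac{d_i+2d_{i+1}}{v_{\min}}. \tag{12}$$

From $s_{i+1}$ on we have $q_i\le q_{i+1}\le x_{i+1}$. This is trivial for $i=n$, and it follows from Lemma 6.1 for $i<n$.

Records do not change after $t_1$. So after $s_{i+1}$, only Step 3 can start a right search of robot $i$. It does so at a right appointment, with $q_i=x_i$. If $i=n$, the robot is then at the wall. If $i<n$, then $g_{i+1}=x_i$ by Lemma 5.1(iii), and (10) for robot $i+1$ gives

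$$q_{i+1}\le\max\{g_{i+1},q_i\}=q_i.$$

In both cases there is a right contact, and Step 4 cancels the search at once.

A right search may still be in progress at $s_{i+1}$. By Proposition 5.1, it takes place within $[x_i,x_{i+1}]$, so it ends within time $d_{i+1}/v_{\min}$. After that, the robot moves left as long as $q_i>g_i$. It starts from $q_i\le x_{i+1}$, and $g_i\ge x_{i-1}$. So $q_i\le g_i$ holds at some time within a further $(d_i+d_{i+1})/v_{\min}$. This proves (12).

Summing (12) gives $s_i\le t_1+3\tau$ for all $i$. For $t\ge t_1+3\tau$, (10) yields $q_1\le\max\{g_1,0\}=g_1$, and then inductively

$$q_i\le\max\{g_i,g_{i-1}\}=g_i.$$

This argument and Lemma 6.1 place no restriction on left searches, and they use only properties that are symmetric under reflection. Their mirror images give $q_i\ge g_i$ from the same time on. ∎

## Appendix D: Proofs of Propositions 7.1 and 7.2

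Consider the $m$th meeting at boundary $j$. Robot $j+1$ arrives from meeting number $m$ at boundary $j+1$ if it started with positive orientation, and from number $m-1$ otherwise. Robot $j$ arrives from number $m-1$ at boundary $j-1$ if it started with positive orientation, and from number $m$ otherwise. Number $0$ stands for the initial state.

In all cases, the two predecessors of $(j,\mu)$ are $(j+1,\mu)$ and $(j-1,\mu-1)$.

*Proof of Proposition 7.1.* For $n\ge3$, the matrix $J$ is nonnegative and irreducible. Its row sums are at most one, and the first is less than one. The Perron–Frobenius theorem gives $0<\lambda<1$ and a positive eigenvector $\xi$.

The boundaries (2) are fixed by (9). Omitting terms with index $0$ or $n$, we obtain

$$\eta_j(\mu)=J_{j,j-1}\,\eta_{j-1}(\mu-1)+J_{j,j+1}\,\eta_{j+1}(\mu).$$

The positive array $\lambda^{2\mu-j}\xi_j$ satisfies the same recursion, since substituting it on the right gives $\lambda^{2\mu-j-1}(J\xi)_j$. Each ratio is therefore a convex combination of the ratios at its predecessors. The claim follows by induction over the meetings in the order in which they occur. ∎

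*Proof of Proposition 7.2.* Let $m=\mu-N_j\ge2$. By Proposition 7.1, both trips that lead to meeting $(j,\mu)$ last $t_\star+O(\lambda^{2m})$. The constant is uniform in $j$, since there are only $n$ distinct boundaries. The meeting occurs when the later robot arrives. With $W(j,\mu)=T(j,\mu)+jt_\star$, this reads

$$W(j,\mu)=\max\{W(j+1,\mu),\ W(j-1,\mu-1)+2t_\star\}+O(\lambda^{2m}). \tag{13}$$

We also have

$$W(j+n,\mu+k)=W(j,\mu)+nt_\star. \tag{14}$$

By (14), the quantity $U=W(j,\mu)-\mu nt_\star/k$ depends only on the meeting and not on its label. Since $n/k\ge2$, (13) shows that $U$ exceeds the larger of its values at the two predecessors by at most $O(\lambda^{2m})$. There are $n$ meetings for each $m$, so these errors have a finite sum. Hence $U$ is bounded above.

Fix $\mu$ and let $j\to-\infty$. Since $k\ge1$, the number $m=\mu-N_j$ grows linearly in $|j|$. By (13), $W(j,\mu)\ge W(j+1,\mu)-O(\lambda^{2m})$. The sequence $W(j,\mu)$ is thus bounded above and has summable decrements, so it converges to a limit $w_\mu$.

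Passing to the limit in (13) and (14) gives $w_\mu\ge w_{\mu-1}+2t_\star$ and $w_{\mu+k}=w_\mu+nt_\star$.

Finally, fix $j$ and write $\mu=\mu_0+ak$ with $0\le\mu_0<k$. By (14),

$$W(j,\mu)-w_\mu=W(j-an,\mu_0)-w_{\mu_0},$$

which tends to zero as $a\to\infty$. ∎

## Appendix E: Proofs of Theorems 4.1–4.4

*Proof of Theorem 4.1.* Here $t_1+3\tau=10\tau+2\delta$. With correct records, $h_i=t_\star$ and $g_i$ is the right side of (7). So (7) follows from Propositions 5.1 and 6.1.

Robots $i$ and $i+1$ are both at $x_i^\star$ when $t+\theta_1\in(i+2\mathbb Z)t_\star$. For even $n$, robots $n$ and 1 both touch the origin when $t+\theta_1\in2\mathbb Zt_\star$. ∎

*Proof of Theorem 4.2.* Here $t_1+3\tau\le10L/v_{\min}+2\delta$. By Propositions 5.1 and 6.1, the robots follow the correct targets from that time on. For even $n$, these are given by (7).

For odd $n$, only the leftmost robot of speed $v_{\min}$ is parked, and $h_i=h=\ell/(V-v_{\min})$ for all $i$. By Lemma 5.1(iii), robots $i$ and $i+1$ meet every $2h$ for $i<n$. We have $\sigma_n=0$ and $\alpha_n+\beta_n=1$, so the right appointments of robot $n$ are given by $t+\theta_1\in2\mathbb Zh$. These are also the left appointments of robot 1. Hence that pair meets every $2h$ as well. ∎

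*Proof of Theorem 4.3.* (i) Let robot $i$ have speed $v_{\min}$. Every value $q_i(0)\in[0,\ell]$ is compatible with (1). Identify the ends of $[0,\ell]$, and choose $q_i(0)$ opposite the midpoint of $[x_{i-1}^\star,x_i^\star]$. Its distance to that interval is $(\ell-v_{\min}t_\star)/2$ in both directions. On the actual cycle, of length $L\ge\ell$, neither route is shorter. The robot therefore needs time at least $(\tau-t_\star)/2$. This is at least $\tau/4$, because $t_\star\le\tau/n\le\tau/2$.

(ii) We use the standard circuit bound for timed event graphs [13], which we derive directly. Number the robots along the cycle, with robot $i$ between boundaries $i-1$ and $i$. Let $\kappa_i=1$ if its alternating sequence of meetings starts on the left, and $\kappa_i=0$ otherwise. Since $n$ is odd, we may assume by reflection that $k=\sum_i\kappa_i\le(n-1)/2$. Alternation gives

$$T_{i-1}(m+\kappa_i)\ge T_i(m)+e_i,\qquad T_i(m+1)\ge T_{i-1}(m+\kappa_i)+e_i.$$

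So the mean revisiting time $\bar t$ is the same at all boundaries, and $\bar t\ge2e_i$ for every $i$. We may assume that $\bar t$ is finite. Chaining the first inequality around the cycle gives $T_j(m+k)\ge T_j(m)+\sum_ie_i$. Hence $k\ge1$ and $k\bar t\ge\sum_ie_i$. Therefore

$$\ell=v_{\min}\sum_ie_i+\sum_i(v_i-v_{\min})e_i\le v_{\min}\frac{n-1}{2}\,\bar t+(V-nv_{\min})\frac{\bar t}{2}=(V-v_{\min})\frac{\bar t}{2}.$$

This is the claimed bound. ∎

*Proof of Theorem 4.4.* Part (i) follows from Proposition 7.1, since $\mu-m$ is bounded for $0<j<n$.

By Proposition 7.2, the gaps at each boundary approach the $k$-periodic sequence $w_\mu-w_{\mu-1}$. Any $k$ consecutive terms sum to $nt_\star$, and each is at least $2t_\star$. So each is at most $(n-2k+2)t_\star$.

To attain this value, start with $z_j=x_j^\star$. Give negative orientation to robots $2,4,\dots,2k$ only, and place every robot at the boundary it faces. Meetings then occur at time $0$ at boundaries $1,3,\dots,2k-1$, and this pattern moves one boundary to the left every $t_\star$. Each boundary sees $k-1$ gaps of $2t_\star$ followed by one gap of $(n-2k+2)t_\star$. This proves (ii).

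If $k=n/2$, then $w_\mu=w_0+2\mu t_\star$, and (iii) follows from Proposition 7.2. ∎
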